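# A Short Analysis for Degree Bounded Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract** Lau and Zhou proved that, for any feasible instance of the minimum bounded degree Steiner network problem with nonnegative costs, one can find in polynomial time a Steiner network of at most twice the optimal cost in which each vertex $v$ has degree at most $\min\{b_v+3r_{\max},2b_v+2\}$. Here $b_v$ is the degree bound of $v$ and $r_{\max}$ is the largest connectivity requirement. We give a short proof of this theorem. One parity lemma replaces the case analysis in their induction, and the Steiner forest case needs no separate treatment.

**Keywords** Approximation Algorithm · Network Design · Iterative Relaxation

**Mathematics Subject Classification** 68W25 · 90C27 · 05C85

## 1 Introduction

An instance of the *minimum bounded degree Steiner network* problem consists of a loopless undirected graph $G=(V,E)$, edge costs $c_e\ge 0$, integer degree bounds $b_v\ge 0$, and integer requirements $r_{uv}\ge 0$ on the pairs of vertices. A *Steiner network* is a subgraph in which every pair $u,v$ is joined by $r_{uv}$ edge-disjoint paths. The goal is a cheapest Steiner network that respects all degree bounds. We assume that such a network exists, write opt for its cost, and let $r_{\max}=\max_{u,v}r_{uv}$.

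Deciding feasibility is already NP-hard, so the degree bounds are allowed to be violated. An $(\alpha,g(b_v))$-approximation algorithm outputs a Steiner network of cost at most $\alpha\cdot\mathrm{opt}$ with degree at most $g(b_v)$ at each $v$.

Lau, Naor, Salavatipour and Singh [6] obtained the guarantee $(2,2b_v+3)$, which Louis and Vishnoi [10] sharpened to $(2,2b_v+2)$. Lau and Singh [8] obtained the additive guarantees $(2,b_v+6r_{\max}+3)$ in general and $(2,b_v+3)$ for *Steiner forests*, where $r_{\max}=1$. All of these follow from the theorem that we reprove here.

**Theorem 1 (Lau and Zhou [9])** *Given a feasible instance of the minimum bounded degree Steiner network problem, one can compute in polynomial time a Steiner network $H$ with cost at most $2\,\mathrm{opt}$ and with $d_H(v)\le\min\{b_v+3r_{\max},2b_v+2\}$ for every $v\in V$.*

The algorithm is that of [9]. Our contribution is a shorter proof that it never gets stuck. The same count also gives a $(2,b_v+2r_{\max}+3)$-approximation algorithm (Section 6). This has a smaller additive term when $r_{\max}\ge4$, but does not include the bound $2b_v+2$.

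### 1.1 Related Work

Iterative rounding originates in Jain's 2-approximation for Steiner networks without degree bounds [5]. His counting argument was simplified by Nagarajan, Ravi and Singh [11], using fractional tokens as in [1], and was given an inductive form by Chekuri and Rukkanchanunt [2]. These arguments assume that every edge has value below $\frac12$, which is not so in our setting.

Relaxation steps for degree constraints were introduced in [6]. They have since been used for spanning trees [12], directed networks [1], and element and vertex connectivity [3,4]. The book [7] covers the method.

## 2 Technical Overview

We first recall the standard framework, and then explain where our count departs from that of [9]. From now on $r:=r_{\max}$. We assume $r\ge1$, since otherwise the empty network is optimal.

### 2.1 Iterative Rounding and Relaxation

Let $\delta(S)$ be the set of edges with exactly one endpoint in $S$, let $\chi_{\delta(S)}$ be its characteristic vector, and let $d(v)=|\delta(v)|$. For a vector $a$ and a set $F$ of indices, $a(F)$ denotes $\sum_{i\in F}a_i$.

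At any time the algorithm has a subgraph $H$ of chosen edges, a set $E$ of undecided edges, and a set $W$ of vertices that still carry degree constraints, with residual bounds $b_v$. The residual requirement of a set $S$ is $f(S)=\max_{u\in S,v\notin S}r_{uv}-d_H(S)$, where $d_H(S)$ counts the edges of $H$ leaving $S$ and $f(\emptyset)=f(V)=0$. The relaxation is

$$
\begin{aligned}
\text{(LP)}\quad\text{minimize}\quad&\sum_{e\in E}c_ex_e\\
\text{subject to}\quad&x(\delta(S))\ge f(S)&&\forall S\subseteq V,\\
&x(\delta(v))\le b_v&&\forall v\in W,\\
&0\le x_e\le1&&\forall e\in E.
\end{aligned}
$$

We use two standard facts from [5]. First, the cut constraints can be separated by maximum flow computations, so an optimal extreme point can be found in polynomial time. Second, $f$ is *skew supermodular*: for all $S,R\subseteq V$, the inequality $f(S)+f(R)\le f(A)+f(A')$ holds for $(A,A')=(S\cap R,S\cup R)$ or for $(A,A')=(S-R,R-S)$.

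### 2.2 Analysis

The starting point is the usual uncrossing lemma. Its proof is recalled in the appendix.

**Lemma 1 ([5,6])** *Let $x$ be an extreme point of (LP) with $0<x_e<1$ for all $e$. There are a laminar family $\mathscr L$ of sets with $x(\delta(S))=f(S)$ and a set $T\subseteq W$ of vertices with $x(\delta(v))=b_v$ such that the vectors $\chi_{\delta(S)}$, $S\in\mathscr L$, and $\chi_{\delta(v)}$, $v\in T$, form a basis of $\mathbb R^E$. In particular, $|E|=|\mathscr L|+|T|$.*

To show that the algorithm can proceed, one supposes that it cannot and gives each edge two tokens. One then pays two tokens to each member of $\mathscr L$ and of $T$ and finds some left over, contradicting Lemma 1. Tokens move upwards in $\mathscr L$, each set passing a surplus to its parent.

In [9], as in [5,8], the surplus recorded for a set is one or two. Maintaining it requires a case analysis on the number of children. When $r=1$, a further analysis branches on the degree bound of a vertex, on the number of its edges of value at least $\frac12$ that leave the set, and again on the children.

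We instead distinguish sets by whether they meet $W$. A set meeting $W$ passes on two tokens, as in Jain's easy argument for an edge of value $\frac13$. A set disjoint from $W$ passes on twice its *corequirement* (in the sense of [8]), however large this is. For these sets our invariant is equivalent to that of [2], and is implicit in [11].

The point is that the two kinds of surplus work together. The uncapped surplus is a sum over edges, so a constrained vertex can draw on it edge by edge, and the number and shape of the children disjoint from $W$ never matter. A single inequality (Lemma 6), extending Jain's use of parity and linear independence, maintains this surplus and also pays for chains of sets that meet $W$.

## 3 Algorithm and Analysis

> **Algorithm 1 ([9])**
>
> 1. Start with $H=(V,\emptyset)$ and $W=V$.
> 2. While $H$ is not a Steiner network, find an optimal extreme point $x$ of the current (LP) and perform one applicable step:
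>    - (a) Delete from $E$ an edge with $x_e=0$.
>    - (b) Delete from $W$ a vertex with $d(v)\le\min\{b_v+3r,2b_v+2\}$.
>    - (c) Move from $E$ to $H$ an edge that has $x_e=1$, or that has $x_e\ge\frac12$ and no endpoint in $W$. Subtract one from $b_v$ for each of its endpoints $v\in W$.
> 3. Output $H$.

**Lemma 2** *If $E\ne\emptyset$, then one of the steps (a), (b), (c) applies at every extreme point of (LP).*

*Proof of Theorem 1.* After each step, the restriction of $x$ to the remaining edges is feasible for the new (LP). By Menger's theorem, $E$ is therefore nonempty as long as $H$ is not a Steiner network. By Lemma 2, the algorithm ends within $|E|+|V|$ iterations.

The cost of $H$ plus twice the optimum of (LP) never increases, so the output costs at most $2\,\mathrm{opt}$. While $v\in W$, its original bound equals $d_H(v)+b_v$, with $b_v\ge0$. When $v$ leaves $W$, at most $\min\{b_v+3r,2b_v+2\}$ edges at $v$ remain undecided. Both degree guarantees follow. □

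Suppose now that Lemma 2 fails at $x$. Call an edge *heavy* if $x_e\ge\frac12$ and *light* otherwise. Then $0<x_e<1$ for all $e$, every heavy edge has an endpoint in $W$, and

$$d(w)>\min\{b_w+3r,2b_w+2\}\qquad\text{for all }w\in W.\tag{1}$$

Take $\mathscr L$ and $T$ from Lemma 1. For each $S\in\mathscr L$, the value $x(\delta(S))$ is an integer between $1$ and $r$.

**Initial tokens (the rule of [8]).** A heavy edge with an endpoint outside $W$ gives both of its tokens to that endpoint. Any other edge gives one token to each endpoint. Let $t(v)$ be the number of tokens that $v$ receives, so that $t(V)=2|E|$.

Put $m_e=1$ for light edges and $m_e=2$ for heavy edges, and define

$$z_e:=m_e-2x_e\in(0,1].$$

Thus $t(v)=m(\delta(v))$ for $v\notin W$. Whenever $x(\delta(S))$ is an integer, $z(\delta(S))$ is an integer of the same parity as $m(\delta(S))$. It equals twice the corequirement of $S$.

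**Surpluses.** The sets in $\mathscr L\cup\{V\}$ are the *nodes* of a tree ordered by inclusion, with root $V$. Each vertex is *owned* by the smallest node containing it. Let $W_S$ and $T_S$ be the sets of vertices of $W$ and of $T$ owned by $S$. A set $S\in\mathscr L$ is *free* if $S\cap W=\emptyset$, and *marked* otherwise. Its *surplus* is

$$s(S):=\begin{cases}z(\delta(S))&\text{if $S$ is free,}\\2&\text{if $S$ is marked.}\end{cases}$$

The *income* $I(S)$ of a node is the number of tokens at the vertices it owns, plus the surpluses of its children.

**Lemma 3** *Every $S\in\mathscr L$ satisfies $I(S)\ge2+2|T_S|+s(S)$, and the root satisfies $I(V)>2|T_V|$.*

When these inequalities are added, the surpluses cancel and leave $2|E|>2|\mathscr L|+2|T|$. This contradicts Lemma 1 and proves Lemma 2. The main step towards Lemma 3 concerns the nodes that own constrained vertices.

**Lemma 4** *(i) Every node $S$ satisfies $I(S)\ge4|W_S|$.*

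*(ii) If $S\in\mathscr L$ and $W_S=T_S=\{w\}$, then $I(S)\ge6$.*

We prove Lemma 4 in Section 4 and deduce Lemma 3 in Section 5.

## 4 Proof of Lemma 4

Fix a node $S$. Its *free part* is the union of its free children and the vertices outside $W$ that it owns. Let $\varphi$ be the income of $S$ from these children and vertices, and let $\gamma$ be the number of its marked children. Then $\varphi$ is an integer and

$$I(S)=t(W_S)+\varphi+2\gamma.$$

An edge $e$ leaving a free child contributes $z_e$ to $\varphi$, and an edge at an owned vertex outside $W$ contributes $m_e>z_e$. Hence

$$z(F)\le\varphi\quad\text{for every set $F$ of edges leaving the free part.}\tag{2}$$

Let $B$ be the set of edges that leave $S$ or leave a marked child of $S$. Then

$$x(B)\le r(\gamma+1),\quad\text{so $B$ contains at most $2r(\gamma+1)$ heavy edges.}\tag{3}$$

We need two lemmas. The first is an observation from [9].

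**Lemma 5** *If $w\in W$ and $t(w)\le3$, then $b_w\ge2r$ and*

$$\sum_{e\in\delta(w)}(2-2x_e)\ge6r+2.\tag{4}$$

*Proof* There are at most three light edges at $w$. There are at most $2b_w$ heavy edges at $w$, and at most $2b_w-1$ if there is a light one. So $d(w)\le2b_w+2$, and (1) forces $d(w)\ge b_w+3r+1$. Together these give $b_w\ge3r-1\ge2r$. The sum in (4) is at least $2d(w)-2b_w\ge 6r+2$. □

**Lemma 6** *Let $S\in\mathscr L$, and let $C$ be $S$ minus its free part. If $C$ is empty, a child of $S$, or a single vertex of $T$, then*

$$\varphi\ge2+|z(\delta(S))-z(\delta(C))|\qquad\text{and}\qquad z(\delta(C)-\delta(S))\le\varphi-1.$$

*Proof* Name the sets $V-S$ and $C$ as $X$ and $Y$, so that $z(\delta(X))\ge z(\delta(Y))$. Then $X\ne\emptyset$. Partition $V$ into $X$, $Y$, the free children $R_1,\dots,R_j$ of $S$, and the remaining single vertices $v_1,\dots,v_q$. Consider

$$\Delta:=\varphi+z(\delta(Y))-z(\delta(X))=\sum_i m(\delta(v_i))+\sum_i z(\delta(R_i))+z(\delta(Y))-z(\delta(X)).$$

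Modulo two, this is the sum of $m(\delta(P))$ over all parts $P$. That sum counts each edge between different parts twice, so $\Delta$ is an even integer.

An edge from $X$ to $Y$ or to some $R_i$ contributes zero to $\Delta$. Every other edge between different parts contributes a positive amount. Such an edge exists, for otherwise $\chi_{\delta(X)}=\chi_{\delta(Y)}+\sum_i\chi_{\delta(R_i)}$, contrary to Lemma 1. Hence $\Delta\ge2$, which is the first inequality.

For the second, let $a=z(\delta(C)-\delta(S))$ and $a'=z(\delta(S)-\delta(C))$. We have just shown that $a-a'\le\varphi-2$, and (2) gives $a+a'\le\varphi$. Adding these gives $a\le\varphi-1$. □

### 4.1 Proof of Lemma 4(i)

For $w\in W_S$, let $Q_w$ be the set of edges at $w$ that give no token to $w$. These edges are heavy and their other endpoints lie outside $W$. So the sets $Q_w$ are disjoint, and each of their edges leaves the free part or belongs to $B$. By (2), (3) and $z_e\le1$,

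$$\sum_{w\in W_S}z(Q_w)\le\varphi+2r(\gamma+1).\tag{5}$$

Let $U=\{w\in W_S:t(w)\le3\}$. It suffices to show $t(U)+\varphi+2\gamma\ge4|U|$, and we may assume $U\neq\emptyset$.

For $w\in U$, the edges of $Q_w$ contribute $z(Q_w)$ to the sum in (4). The other $t(w)$ edges contribute less than two each, hence less than $t(w)+3$ in total. Therefore $t(w)+z(Q_w)>6r-1\ge5r$. Summing over $U$ and using (5),

$$5r|U|<t(U)+\varphi+2r(\gamma+1)\le r\,\bigl(t(U)+\varphi+2\gamma+2\bigr).$$

By integrality, $t(U)+\varphi+2\gamma\ge5|U|-1\ge4|U|$. □

### 4.2 Proof of Lemma 4(ii)

Write $t=t(w)$ and suppose that

$$t+\varphi+2\gamma\le5.\tag{6}$$

Then $\gamma\le2$. If $\gamma=0$, Lemma 6 with $C=\{w\}$ gives $\varphi\ge2$. So $\varphi+2\gamma\ge2$ in any case. Hence $t\le3$ and Lemma 5 applies to $w$.

Split $\delta(w)$ into $N=\delta(w)\cap B$ and $F=\delta(w)-B$. The edges of $F$ go to the free part, so $z(F)\le\varphi$. If $N$ has no light edge, then $z(N)\le2r(\gamma+1)$ by (3). Otherwise $N$ has at most $2r(\gamma+1)-1$ heavy edges, and at most $t$ light edges, each with $z_e<1$. Either way,

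$$z(N)<2r(\gamma+1)-1+\max\{t,2\}.$$

Since $2-2x_e$ equals $z_e$ on heavy edges and $z_e+1$ on light edges, (4) gives $t+z(F)+z(N)\ge6r+2$. Consequently

$$t+z(F)+\max\{t,2\}>3+2r(2-\gamma)\ge7-2\gamma.\tag{7}$$

By (6), $t+z(F)\le5-2\gamma$. So (7) forces $t=3$, and thus $\varphi+2\gamma=2$. Two possibilities remain.

- If $\gamma=0$ and $\varphi=2$, then (7) says $z(F)>1$. But $F=\delta(w)-\delta(S)$, so Lemma 6 gives $z(F)\le1$.
- If $\gamma=1$ and $\varphi=0$, then $F=\emptyset$. So $\chi_{\delta(w)}\le\chi_{\delta(S)}+\chi_{\delta(R)}$ coordinatewise, where $R$ is the marked child. By Lemma 5, $x(\delta(w))=b_w\ge2r\ge x(\delta(S))+x(\delta(R))$. As $x>0$, the vector inequality is an equality, contrary to Lemma 1.

Hence (6) is impossible. □

## 5 Proof of Lemma 3

Let $S\in\mathscr L$. If $W_S\ne\emptyset$, we need $I(S)\ge2|T_S|+4$. Lemma 4(i) gives this unless $|W_S|=|T_S|=1$, in which case Lemma 4(ii) gives it.

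If $W_S=\emptyset$, we need $\varphi+2\gamma\ge2+s(S)$. For $\gamma=0$ the set $S$ is free, and this is Lemma 6 with $C=\emptyset$. For $\gamma=1$ it follows from Lemma 6 with $C$ the marked child. For $\gamma\ge2$ it is immediate.

Finally, consider the root. If $T_V\ne\emptyset$, then Lemma 4(i) gives $I(V)\ge4|T_V|>2|T_V|$. Otherwise we need only $I(V)>0$. This holds because $V$ either has a child, whose surplus is positive, or owns all $2|E|>0$ tokens. □

This completes the proof of Theorem 1.

## 6 A variant for large requirements

If the bound $2b_v+2$ is not needed, a different surplus gives a better coefficient of $r_{\max}$.

**Proposition 1** *The minimum bounded degree Steiner network problem has a polynomial time $(2,b_v+2r_{\max}+3)$-approximation algorithm.*

*Proof* By Theorem 1 we may assume $r\ge2$. Use the threshold $b_v+2r+3$ in step (b), and give marked sets surplus $r$, so that $I(S)=t(W_S)+\varphi+r\gamma$. As before, it suffices to prove Lemma 3. Lemma 6 and (5) remain valid, because their proofs do not use (1).

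Nodes with $W_S=\emptyset$ are handled as in Section 5, using $2r\ge2+r$ when $\gamma\ge2$. Now let $k=|W_S|\ge1$. Every $w\in W$ has $d(w)\ge b_w+2r+4$, so (5) gives

$$(4r+8)k\le\sum_{w\in W_S}\sum_{e\in\delta(w)}(2-2x_e)\le2t(W_S)+\varphi+2r(\gamma+1)\le2I(S)+2r.$$

Thus $I(S)\ge(2r+4)k-r\ge2+2k+r$, as required. □

## Appendix: Proof of Lemma 1

This is the standard argument of [5]. Call $S$ *tight* if $x(\delta(S))=f(S)$. Two sets *overlap* if they intersect and neither contains the other. Let $\mathscr M$ be a maximal laminar family of tight sets, and let $Z$ be the span of their cut vectors.

Suppose that some tight set $S$ has $\chi_{\delta(S)}\notin Z$, and choose one that overlaps the fewest members of $\mathscr M$. By maximality, $S$ overlaps some $R\in\mathscr M$. Take the pair $(A,A')$ given by skew supermodularity. For either possible pair, $\chi_{\delta(A)}+\chi_{\delta(A')}\le\chi_{\delta(S)}+\chi_{\delta(R)}$ coordinatewise. Hence

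$$f(A)+f(A')\le x(\delta(A))+x(\delta(A'))\le f(S)+f(R)\le f(A)+f(A').$$

So $A$ and $A'$ are tight and, as $x>0$, the vector inequality is an equality. One of $A,A'$ therefore has its cut vector outside $Z$.

A member of $\mathscr M$ that does not overlap $S$ either contains $S\cup R$, is disjoint from it, or lies inside one of $S\cap R$, $S-R$, $R-S$. It thus overlaps neither $A$ nor $A'$. Nor does $R$ overlap them. This contradicts the choice of $S$.

So $Z$ contains the cut vectors of all tight sets. As $x$ is an extreme point with $0<x<1$, the cut vectors of $\mathscr M$ and of the tight degree constraints span $\mathbb R^E$. Any basis chosen among them gives $\mathscr L$ and $T$. □
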